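# Lloyd's $K$-Means Algorithm Has Frank-Wolfe Rate $1/t^2$ on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read as a Frank-Wolfe (FW) method, Lloyd's $K$-means algorithm reduces its smallest FW gap at rate $\mathcal O(1/t)$ on any dataset. We show that on Gaussian mixtures the true worst-case exponent is 2. For $K$ centers and $M$ spherical components, at most $\varepsilon^{-1/2}\operatorname{polylog}(1/\varepsilon)$ iterations lower the mean squared error by more than $\varepsilon$. The bound depends only on $K$, $M$ and the scale of the mixture. It holds in every dimension, from every seeding, and without any separation condition. On a sample of size $n$, the rate is $\tilde{\mathcal O}(t^{-2}+n^{-1/2}t^{-1})$. In fixed dimension, the same rates hold for elliptic mixtures and for arbitrary bounded data perturbed by Gaussian noise. Two components in the plane attain the exponent. The constant must grow exponentially with $M$, and $\mathcal O(\log^2 t)$ components suffice to bring back the rate $1/t$ up to logarithms.

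## 1 INTRODUCTION

Lloyd's algorithm (Lloyd, 1982) is the standard method for $K$-means clustering. It alternates between assigning points to their nearest centers and moving the centers to the cluster means. Exact termination can take exponentially many iterations (Vattani, 2011), so implementations stop once progress falls below a tolerance.

Pokojovy, Jobe and Lacoste-Julien (2026) identified the algorithm with unit-step FW on a concave objective and obtained an $\mathcal O(1/t)$ rate for the smallest FW gap. They then studied the worst case over seeds on spherical Gaussian mixtures by simulation, finding log-log slopes between $-0.76$ and $-1.75$. This leaves the true exponent open on the very model for which $K$-means is designed. We determine it.

**Contributions.**

- On any mixture of $M$ spherical Gaussians, Lloyd's algorithm reaches tolerance $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-1/2})$ iterations, in place of $\mathcal O(\varepsilon^{-1})$. The bound is uniform in the dimension, weights, separation, seeds and treatment of empty clusters (Theorem 8).
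- The result extends to finite samples. In fixed dimension it covers elliptic mixtures and arbitrary data with Gaussian noise. Infinitely differentiable densities on a cube have the same exponent.
- The exponent is optimal already for $K=M=d=2$. The constant is necessarily exponential in $M$. If both $M$ and $d$ are unrestricted, the exponent of Pokojovy et al. is optimal even for log-concave mixtures (Theorem 10).

**Relevance.** The $\mathcal O(1/t)$ argument allows the whole initial suboptimality to be spent in steps of size $\varepsilon$. But such a step can only be taken where the objective is nearly critical. We show that the values taken there form a set of length about $\sqrt\varepsilon$. The speedup thus comes from the data and requires no change to the algorithm.

**Setup.** Let $P$ be a probability measure on $\mathbb R^d$ with finite second moment. A dataset is represented by its empirical measure $P_n$. A *Voronoi assignment* for centers $\mu=(\mu_1,\dots,\mu_K)$ consists of measurable functions $w_k\ge0$ summing to one, with $w_k(x)=0$ unless $\mu_k$ is a nearest center to $x$. Its masses and first moments are
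$$p_k=\int w_k\,dP,\qquad s_k=\int x\,w_k\,dP .$$

A *Lloyd run* starts from arbitrary seeds $\mu^{(0)}$. At step $t$ it picks a Voronoi assignment $w^{(t)}$ for $\mu^{(t)}$ and sets $\mu_k^{(t+1)}=s_k^{(t)}/p_k^{(t)}$. If $p_k^{(t)}=0$, the new center is arbitrary. Put
$$Q(\mu)=\int\min_k\|x-\mu_k\|^2dP,\qquad \mathrm{SSE}_t=\sum_k\int w_k^{(t)}\|x-\mu_k^{(t+1)}\|^2dP .$$
For a dataset, $\mathrm{SSE}_t$ is the usual sum of squared errors divided by $n$. The FW gap and the center movement are
$$g_t=\mathrm{SSE}_t-Q(\mu^{(t+1)})\ge0,\qquad b_t=\sum_kp_k^{(t)}\|\mu_k^{(t+1)}-\mu_k^{(t)}\|^2 .$$
Since $Q(\mu^{(t)})=\mathrm{SSE}_t+b_t$, we have
$$\Delta\mathrm{SSE}_t:=\mathrm{SSE}_t-\mathrm{SSE}_{t+1}=g_t+b_{t+1}.\tag{1}$$
Pokojovy et al. treat $g_t$ and $\Delta\mathrm{SSE}_t$ as equal. By (1), the second is in general larger, so we bound
$$T(\varepsilon)=\#\{t\ge0:\Delta\mathrm{SSE}_t>\varepsilon\}.$$
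This also bounds the first time at which $g_t\le\varepsilon$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde{\mathcal O}$ hides logarithmic factors and the dependence on fixed parameters.

## 2 RELATED WORK

**Frank-Wolfe Algorithm.** The smallest FW gap is $\mathcal O(1/\sqrt t)$ for smooth non-convex objectives (Lacoste-Julien, 2016) and $\mathcal O(1/t)$ for concave ones (Yurtsever and Sra, 2022). For Lloyd's algorithm, the latter argument gives $T(\varepsilon)\le h_0/\varepsilon$, where $h_0$ is the initial suboptimality (Pokojovy et al., 2026).

**$K$-means on Random Data.** Fast convergence on mixtures is known under separation and initialization conditions (Kumar and Kannan, 2010; Lu and Zhou, 2016). Chaudhuri, Dasgupta and Vattani (2009) analyze a symmetric two-center iteration, including its slowdown at small separation, which underlies Theorem 10(a). Arthur, Manthey and Röglin (2011) prove exact termination in polynomial expected time under Gaussian perturbations, with a bound of degree 34 in $n$.

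**Tame Geometry in Optimization.** Bounded descent trajectories of semialgebraic and, more generally, definable functions have finite length (Kurdyka, 1998; Attouch, Bolte and Svaiter, 2013). D'Acunto and Kurdyka (2006) give effective length bounds in the algebraic case. Josz (2023) uses finite length to improve the rate of gradient descent. Portales, Cazelles and Pauwels (2024) use definability to prove convergence of Lloyd's iterates for analytic densities on compact semialgebraic sets. This is the closest earlier work, but it gives no iteration bound that is uniform over mixtures or sample sizes.

Our upper bound follows the idea of Yomdin's (1983) quantitative Sard theorem: approximate by polynomials, then control near-critical values along short semialgebraic paths. The long valley in our lower bound adapts the frequency multiplication in Nesterov's Chebyshev-Rosenbrock function (see Jarre, 2013).

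## 3 DESCENT WITH FEW NEAR-CRITICAL VALUES

We first refine the telescoping argument behind the concave FW rate. The parameter $\eta$ will account for sampling error.

**Lemma 1.** *Let $v_1\ge v_2\ge\cdots$ lie in an interval of length $H$, and put $\delta_t=v_t-v_{t+1}$. Let $0<\varepsilon\le1$ and $\eta\ge0$. Suppose that for each $\gamma\in[\sqrt\varepsilon,1/2]$, the set $\{v_t:\delta_t\le\gamma^2\}$ is covered by $\Lambda$ intervals of length $\gamma+3\eta$. Then*
$$\#\{t:\delta_t>\varepsilon\}\le4H+\Lambda\big(10\varepsilon^{-1/2}+16\eta\varepsilon^{-1}\big).$$

*Proof.* At most $4H$ indices have $\delta_t>1/4$. Every other index being counted has $\delta_t\in(\gamma^2/4,\gamma^2]$ for some $\gamma=2^{-i}>\sqrt\varepsilon$ with $i\ge1$. For fixed $\gamma$, the corresponding values $v_t$ are more than $\gamma^2/4$ apart. One covering interval therefore contains at most
$$1+4(\gamma+3\eta)/\gamma^2\le5/\gamma+12\eta/\gamma^2$$
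of them. Summing the two geometric series proves the claim. ∎

A *sign set* of a finite family of real polynomials is a non-empty set obtained by prescribing the sign ($-$, $0$ or $+$) of each member. A set has *complexity at most* $B\ge2$ if it is a union of sign sets of a family of at most $B$ polynomials of degree at most $B$. The coefficients are unrestricted, which is the source of uniformity in our bounds.

We use the following standard single-exponential estimates for components and connecting paths (Canny, 1993; Basu, Pollack and Roy, 2006, Chapters 7 and 16).

**Theorem 2 (known).** *There is an absolute constant $c_0$ with the following property. Take at most $B$ polynomials of degree at most $B$ on $\mathbb R^q$, and put $E=B^{(q+1)^{c_0}}$. Their sign sets have at most $E$ connected components in total. Any two points of one component are joined inside it by a simple path made of finitely many arcs of algebraic curves, of total degree at most $E$.*

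**Lemma 3.** *Let $Z\subset\mathbb R^q$ have complexity at most $B$ and lie in a ball of radius $R$. Let $F$ be continuously differentiable near $Z$, with $\|\nabla F\|\le\gamma$ on $Z$. Then $F(Z)$ is covered by at most $E(1+2qER)$ intervals of length $\gamma$.*

*Proof.* Along a path from Theorem 2, each coordinate takes almost every value at most $E$ times. Its total variation is thus at most $2ER$, and the path has length at most $2qER$. Hence $F$ varies by at most $2qER\gamma$ on each of the at most $E$ components that make up $Z$. ∎

## 4 LLOYD'S $K$-MEANS ON GAUSSIAN MIXTURES

For centers $\mu$ with a Voronoi assignment, define the centered objective and the residual
$$\Psi(\mu)=Q(\mu)-\int\|x\|^2dP=\sum_k\big(p_k\|\mu_k\|^2-2\langle s_k,\mu_k\rangle\big),$$
$$\operatorname{res}(\mu)=\sum_k\|p_k\mu_k-s_k\|.$$
Along a run, put $v_t=\Psi(\mu^{(t)})$. Then $\delta_t=v_t-v_{t+1}=b_t+g_t$. The Cauchy-Schwarz inequality and (1) give
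$$\operatorname{res}(\mu^{(t)})\le\sqrt{b_t}\le\sqrt{\delta_t},\qquad\Delta\mathrm{SSE}_t\le\delta_t+\delta_{t+1}.\tag{2}$$
Merging coincident centers preserves $\Psi$ and does not increase the residual.

**Population Case.** Suppose $P$ has a density $\varrho$. For distinct centers, the Voronoi assignment is then unique almost everywhere. The set of near-critical values is
$$\mathcal S_\gamma(P)=\{\Psi(\mu):\mu\text{ consists of at most }K\text{ distinct centers},\ \operatorname{res}(\mu)\le\gamma\}.$$

A *model of type* $(N,D,R)$ for $P$ is a function $\tilde\varrho=\sum_{j=1}^Nf_j\mathbb 1_{B_j}$. Here the $f_j$ are polynomials of degree at most $D$, with $D\ge1$, and the $B_j$ are parallelepipeds in the ball of radius $R\ge1+\int\|x\|dP$ about the origin. The model may take negative values. Its *error* is
$$\int(3R+\|x\|)^2\,|\varrho-\tilde\varrho|\,dx .$$
A tilde marks quantities computed with $\tilde\varrho$ in place of $\varrho$. Lemmas 4, 6 and 7 below are proved in the Supplement.

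**Lemma 4.** *Fix a model of type $(N,D,R)$, an integer $1\le K'\le K$ and $\gamma>0$. Let $Z$ be the set of $K'$-tuples of distinct centers with $\|\mu_k\|\le3R$ and $\|\tilde p_k\mu_k-\tilde s_k\|\le2\gamma$ for all $k$. Then $Z$ has complexity at most $(2ND)^{(K+d)^C}$.*

**Lemma 5.** *Let $0<\gamma\le1$. If $P$ has a model of type $(N,D,R)$ with error at most $\gamma$, then $\mathcal S_\gamma(P)$ is covered by at most $R(2ND)^{(K+d)^C}$ intervals of length $\gamma$.*

*Proof.* Let $\mu$ have distinct centers and $\operatorname{res}(\mu)\le\gamma$. Then
$$\sum_kp_k\|\mu_k\|\le\gamma+\sum_k\|s_k\|\le R,$$
so some center has norm at most $R$. Consequently, no center of norm above $3R$ is nearest to any point in the support of $\tilde\varrho$. Delete those centers and call the result $\mu^\circ$.

The remaining cells are unchanged on the support of $\tilde\varrho$. The error bound therefore gives $\|\tilde p_k\mu_k-\tilde s_k\|\le2\gamma$ for each of them, so $\mu^\circ\in Z$ for some $K'$. Moreover,
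$$\Big|\min_k\|x-\mu_k\|^2-\|x\|^2\Big|\le(R+\|x\|)^2,$$
whence $|\Psi(\mu)-\tilde\Psi(\mu^\circ)|\le\gamma$.

For distinct centers, almost every $x$ has a unique nearest center. By dominated convergence, $\tilde\Psi$ is continuously differentiable on the open set of such tuples, with $\nabla_{\mu_k}\tilde\Psi=2(\tilde p_k\mu_k-\tilde s_k)$. Thus $\|\nabla\tilde\Psi\|\le4\sqrt K\gamma$ on $Z$, and $Z$ lies in a ball of radius $3\sqrt KR$.

Lemmas 3 and 4 cover $\tilde\Psi(Z)$ by at most $R(2ND)^{(K+d)^C}$ intervals of length $4\sqrt K\gamma$. Extend each by $\gamma$ on both sides, subdivide, and take the union over $K'$. The extra factor $\mathcal O(K^2)$ is absorbed by increasing $C$. ∎

We apply this to four classes. Let $0<\varepsilon\le1$ and $\ell=2+\log(1/\varepsilon)$. The weights $\pi_j$ are arbitrary, and $\|a_j\|\le1$.

| | Law $P$ | Factor $L$ |
|---|---|---|
| (i) | $\sum_{j=1}^M\pi_j\mathcal N(a_j,\sigma_j^2I)$ with $0<\sigma_j\le1$ | $\ell^{(K+M)^C}$ |
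| (ii) | $\sum_{j=1}^M\pi_j\mathcal N(a_j,\Sigma_j)$ with $0\prec\Sigma_j\preceq I$ | $(M\ell)^{(K+d)^C}$ |
| (iii) | $\nu*\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$ and $\nu$ any law on the unit ball | $(\ell/\sigma)^{(K+d)^C}$ |
| (iv) | a density of class $C^r$, $r\ge1$, on a closed cube in the unit ball, and zero outside | $C_{P,K,r}\,\varepsilon^{-(K+d)^C/r}$ |

The bounds on means and covariances only fix the unit of length. Rescaling the data by $\lambda$ multiplies all gaps and SSE values by $\lambda^2$.

**Lemma 6.** *In each of the cases (i)-(iv), and for every $\gamma\in[\sqrt{\varepsilon/2},1]$, the set $\mathcal S_\gamma(P)$ is covered by at most $L$ intervals of length $\gamma$.*

**Finite Samples.** Call a law *normalized* if it is the law of $a+\Sigma^{1/2}\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of a random pair $(a,\Sigma)$ with $\|a\|\le1$ and $0\preceq\Sigma\preceq I$. All four classes are normalized.

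A *sample from* $P$ consists of $n\ge2$ independent points with normalized laws whose average is $P$. This includes i.i.d. sampling and sampling with a fixed count per component. In case (iii), it includes arbitrary points of the unit ball perturbed by independent Gaussian noise. Set
$$R_n=1+\sqrt d+2\sqrt{\log2n},\qquad\eta_n=\frac{K^3(d+\log n)^2}{\sqrt n}.$$

**Lemma 7.** *For a sample from a law $P$ with a density, the following hold with probability at least $1-1/n$. All points have norm at most $R_n$. For every tuple of at most $K$ distinct centers and every Voronoi assignment, the values of $p_k$ and $s_k$ under $P_n$ and $P$ differ by at most $C\eta_n$. If all centers have norm at most $3R_n$, the same is true of $\Psi$ and $\operatorname{res}$.*

**Theorem 8 (Rate of Lloyd's algorithm).** *Let $P$ and $L$ be as in one of the cases (i)-(iv), with sufficiently large constants in $L$. Every Lloyd run on $P$ satisfies*
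$$T(\varepsilon)\le\frac{L}{\sqrt\varepsilon}\qquad\text{for all }0<\varepsilon\le1 .$$
*For a sample from $P$, with probability at least $1-1/n$, every Lloyd run on $P_n$ satisfies*
$$T(\varepsilon)\le L\Big(\frac1{\sqrt\varepsilon}+\frac{\eta_n}{\varepsilon}\Big)\qquad\text{for all }0<\varepsilon\le1 .$$

Solving for $\varepsilon$ gives $\min_{\tau\le t}g_\tau=\tilde{\mathcal O}(t^{-2}+\eta_nt^{-1})$ in cases (i)-(iii). The seeds may depend on the sample in any way, because the proof compares sets of values and never compares trajectories.

*Proof.* Put $\eta=0$ for a run on $P$. For a run on $P_n$, work on the event of Lemma 7 and let $\eta=C\eta_n$ be the bound given there. The numbers $v_t,\delta_t$ refer to the measure on which the algorithm runs, and $\Psi_P$ denotes the population objective.

Fix $t\ge1$ and merge coincident centers of $\mu^{(t)}$. In the sample case, at least one center is an average of data points and has norm at most $R_n$. Centers of norm above $3R_n$ therefore receive no data, and we delete them as well. By (2) and Lemma 7, the resulting tuple $\mu^\circ$ satisfies
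$$|v_t-\Psi_P(\mu^\circ)|\le\eta,\qquad\operatorname{res}_P(\mu^\circ)\le\sqrt{\delta_t}+\eta.\tag{3}$$

Next we bound the range of $v_t$. Let $\Pi$ be the orthogonal projection onto the span of the centers. Since $\|\mu_k\|^2-2\langle x,\mu_k\rangle\ge-\|\Pi x\|^2$ and $P$ is normalized, $\Psi_P\ge-(K+1)$. Also, $g_{t-1}\ge0$ gives
$$v_t\le-\sum_kp_k^{(t-1)}\|\mu_k^{(t)}\|^2\le0 .$$
Hence $v_1,v_2,\dots$ lie in an interval of length $H=K+1+\eta$. By (2),
$$T(\varepsilon)\le1+2\,\#\{t\ge1:\delta_t>\varepsilon/2\}.\tag{4}$$

If $\eta>1/2$, the count in (4) is at most $2H/\varepsilon\le(4K+6)\eta/\varepsilon$, and we are done.

Otherwise, let $\gamma\in[\sqrt{\varepsilon/2},1/2]$. By (3), every $v_t$ with $\delta_t\le\gamma^2$ is within $\eta$ of $\mathcal S_{\gamma+\eta}(P)$. By Lemma 6, these values are covered by $L$ intervals of length $\gamma+3\eta$. Apply Lemma 1 with tolerance $\varepsilon/2$, substitute in (4), and enlarge the constants in $L$. ∎

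## 5 WORST-CASE STUDY

We now show that Theorem 8 has the right exponent and that a large constant is unavoidable. Throughout, $K=2$ and $X\sim P=\nu*\mathcal N(0,I)$, where $\nu$ is a symmetric law on the unit ball. Put $h(\mu)=\mathbb E|\langle X,\mu\rangle|$ and $\beta=\sqrt{2/\pi}$. For a unit vector $u$,
$$h(u)=\int\psi(\langle a,u\rangle)\,d\nu(a),\qquad\psi(s)=\mathbb E|s+\xi_1|=\beta\Big(1+\frac{s^2}2-\frac{s^4}{24}+\cdots\Big).$$
Indeed, $\psi''(s)=\beta e^{-s^2/2}$. In particular, $\psi$ is entire and $\psi'(s)\ge cs$ on $[0,1]$. On the unit sphere, $\beta\le h\le\sqrt2$. Let $\nabla_\perp h$ denote the component of $\nabla h$ tangent to the sphere, and let $\omega$ be the oscillation of $h$ on the sphere.

**Lemma 9.** *Let $u_0$ be a unit vector, and let $\Omega$ be a subset of the sphere on which $\|\nabla_\perp h\|\ge\lambda>0$. Suppose that every spherical path from $u_0$ that lies in $\{h\ge h(u_0)\}$ and has length at most $\mathcal L$ stays in $\Omega$. Then the run seeded at $\pm u_0$ has $g_t\ge c\lambda^2$ for all $t\le\mathcal L^2/(3\omega)$.*

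*Proof.* By symmetry, the centers remain an opposite pair $\pm\mu^{(t)}$. With $u_t=\mu^{(t)}/\|\mu^{(t)}\|$,
$$\mu^{(t+1)}=\mathbb E[X\operatorname{sign}\langle X,u_t\rangle]=\nabla h(u_t)=h(u_t)u_t+\nabla_\perp h(u_t).$$
Let $\alpha_t<\pi/2$ be the angle between $u_t$ and $u_{t+1}$. The inequality $h(u)\ge\langle\mu^{(t+1)},u\rangle$ shows that $h\ge h(u_t)$ on the shortest arc between them, and that
$$h(u_{t+1})\ge\|\mu^{(t+1)}\|=h(u_t)/\cos\alpha_t .$$
Since $-\log\cos\alpha\ge\alpha^2/2$, we get $\sum_t\alpha_t^2\le2\omega/\beta\le3\omega$. The first $t$ arcs thus have total length at most $\sqrt{3\omega t}$. Hence $u_t\in\Omega$ in the stated range, and
$$\alpha_t\ge\sin\alpha_t\ge\|\nabla_\perp h(u_t)\|/\sqrt2\ge\lambda/\sqrt2.\tag{5}$$

Finally,
$$g_t=4\|\mu^{(t+1)}\|\;\mathbb E\big[|\langle X,u_{t+1}\rangle|\,\mathbb 1\{\langle X,u_t\rangle\langle X,u_{t+1}\rangle<0\}\big].$$
The projection of $X$ onto the plane of $u_t,u_{t+1}$ has density at least $e^{-2}/(2\pi)$ on the unit disc. Integrating over the double wedge gives $g_t\ge c(1-\cos\alpha_t)$, and (5) completes the proof. ∎

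**Theorem 10 (Lower bounds).** *Let $K=2$. Each of the following holds for suitable seeds and a suitable log-concave Gaussian mixture with identity covariances and means in the unit ball.*

*(a) For every small $\varepsilon$, with two equally weighted components in the plane, $g_t>\varepsilon$ for all $t\le c\,\varepsilon^{-1/2}$.*

*(b) For every large $n$, on an i.i.d. sample from two equally weighted components in the plane, $T(1/n)\ge c\sqrt n/\log^2n$ with probability at least $1-1/n$.*

*(c) For every large $M$ and every $\varepsilon\le\varepsilon_0(M)$, with at most $M$ components, $g_t>\varepsilon$ for all $t\le2^{cM}\varepsilon^{-1/2}$.*

*(d) For every small $\varepsilon$, with $\mathcal O(\log^2(1/\varepsilon))$ components in dimension $\mathcal O(\log(1/\varepsilon))$, $g_t>\varepsilon$ for all $t\le c\,\varepsilon^{-1}/\log^{27}(1/\varepsilon)$.*

*Proof.* Log-concavity is automatic, since $-\nabla^2\log\varrho(x)=I-\operatorname{Cov}(a\mid X=x)\succeq0$ when $\|a\|\le1$.

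**Two Components.** Take means $\pm\rho e_1$ in the plane, with $\rho$ small. In polar angle, $h=\psi(\rho\cos\theta)$. Start at $\theta=\pi/4$ and let $\Omega$ be the arc $|\theta-\pi/4|\le\pi/8$. Lemma 9 applies with $\mathcal L=\pi/8$, $\lambda=c\rho^2$ and $\omega\le\rho^2$. Choosing $\rho^4=C\varepsilon$ proves (a).

For (b), describe a pair of centers by its oriented bisector $\{x_1\cos\theta+x_2\sin\theta=\zeta\}$. A population step maps $(\theta,\zeta)$ to $(\theta+A,B)$. The functions $A,B$ are smooth in $(\theta,\zeta,\rho)$ near $\zeta=\rho=0$, and even in $\rho$. At $\rho=0$, with $\varphi,\Phi$ the standard normal density and distribution function,
$$A=0,\qquad B=\frac12\Big(\frac{\varphi(\zeta)}{1-\Phi(\zeta)}-\frac{\varphi(\zeta)}{\Phi(\zeta)}\Big)=\frac2\pi\zeta+\mathcal O(\zeta^2).$$
So $A/\rho^2$ extends continuously to $\rho=0$. By (5), it is bounded away from zero for $\zeta=0$ and $\theta\in\Omega$. Hence there is $\zeta_0>0$ such that
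$$c\rho^2\le|A|\le C\rho^2,\qquad|B|\le0.7|\zeta|+C\rho^2$$
whenever $\theta\in\Omega$ and $|\zeta|,\rho\le\zeta_0$. Shrinking $\zeta_0$, both cells have mass at least $1/3$ and their means are at least $3/2$ apart.

By Lemma 7, a sample step differs from a population step by $\mathcal O(\eta_n)$ in this region. Take $\rho^2$ to be a large constant multiple of $\eta_n$, and use the same seeds as before. By induction, the sample run stays in the region for $c/\rho^2$ steps and turns by at least $c\rho^2$ in each. These steps have $b_t\ge c\rho^4>1/n$, and (1) proves (b).

**Many Components.** Let $m$ be large, let $q\ge6$ be an integer, and let $0<\rho\le m^{-3}$. Identify $\mathbb R^{2m}$ with $\mathbb C^m$ and consider the closed curves
$$a_j(\theta)=\rho e^{i\theta}e_j\quad(j\le m),\qquad a_j^*(\theta)=\rho\big(e^{i\theta}e_j-e^{3i\theta}e_{j+1}\big)\quad(j<m).$$
Give each $a_j^*$ weight 1. Give $a_j$ weight $m^2-1$ for $j\in\{1,m\}$ and $m^2-2$ otherwise, so that the curves involving any one coordinate have total weight $m^2$. Spread the weight of each curve evenly over the $4q$ parameter values $\theta\in\frac{2\pi}{4q}\mathbb Z$. Finally, add the points $\pm\rho e_1$, each with weight $\kappa/2$, where $\kappa=\rho^2/m^3$.

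The total weight $W$ lies in $[m^3/2,m^3]$. Dividing by $W$ defines a symmetric law $\nu$ with at most $8mq$ atoms.

*Step 1: the landscape.* Write $u=(r_je^{i\theta_j})_j$ and $\phi_j=\theta_{j+1}-3\theta_j$. Averaging over the $4q$ parameter values integrates trigonometric polynomials of degree below $4q$ exactly. In the expansion of $\psi$, the quadratic terms of the curves add up to a multiple of $\sum r_j^2=1$. Computing the quartic terms gives
$$Wh(u)=\text{const}-\frac{\beta\rho^4}{24}G(u)+\mathcal O(\rho^4m^{-3}),\tag{6}$$
$$G(u)=\frac{3m^2}8\sum_{j\le m}r_j^4+\sum_{j<m}\Big(\frac32r_j^2r_{j+1}^2-\frac12r_j^3r_{j+1}\cos\phi_j\Big).$$
The error collects $\mathcal O(\kappa\rho^2)$ from the added pair and $\mathcal O(W\rho^6)$ from higher powers. In particular, $\omega=\mathcal O(\rho^4)$.

*Step 2: the valley is long.* Let $u_0$ have $r_j=m^{-1/2}$ and $\theta_j=3^{j-1}\pi/4$. Put $y_j=mr_j^2$ and $Y=(\sum_j(y_j-1)^2)^{1/2}$. Since $\sum_j y_j=m$,
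$$m^2G=\tfrac38m^2(m+Y^2)+\Gamma,\qquad\Gamma=\sum_{j<m}\Big(\tfrac32y_jy_{j+1}-\tfrac12y_j^{3/2}y_{j+1}^{1/2}\cos\phi_j\Big).$$
If $h(u)\ge h(u_0)$, then (6) gives
$$\tfrac38m^2Y^2+\Gamma\le m-1+\mathcal O(1/m).\tag{7}$$
The AM-GM inequality gives $\Gamma\ge-\frac12\sum y_j^2=-\frac12(m+Y^2)$. Thus $Y^2=\mathcal O(1/m)$, and all $y_j$ lie in $[1/2,3/2]$. In that range, the partial derivatives of $\Gamma$ in the $y_j$ are bounded, so
$$\Gamma\ge m-1+\tfrac12\sum_j(1-\cos\phi_j)-C\sqrt m\,Y .$$
Substituting in (7) yields
$$\tfrac12\sum_j(1-\cos\phi_j)\le C\sqrt m\,Y-\tfrac38m^2Y^2+\mathcal O(1/m)\le\mathcal O(1/m).$$

Now follow the angles continuously along a path from $u_0$ in $\{h\ge h(u_0)\}$. Each $\phi_j$ starts at zero, so for large $m$ it stays in $[-\pi/8,\pi/8]$. Summing a geometric series gives
$$|\theta_m-3^{m-1}\theta_1|\le\frac\pi{16}3^{m-1}.$$
Since $r_m\ge(2m)^{-1/2}$, a path of length at most
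$$\mathcal L=\frac{\pi}{16}\,\frac{3^{m-1}}{\sqrt{2m}}$$
changes $\theta_m$ by at most $\frac\pi{16}3^{m-1}$. It therefore stays in
$$\Omega=\{u:h(u)\ge h(u_0),\ |\theta_1-\pi/4|\le\pi/8\}.$$

*Step 3: the valley is nowhere flat.* Let $U_s$ multiply the $j$-th coordinate by $e^{i3^{j-1}s}$. The curve $s\mapsto U_su$ stays on the sphere and has speed at most $3^{m-1}$. We differentiate $Wh(U_su)$ at $s=0$. For $u\in\Omega$, the added pair contributes a term of magnitude
$$\kappa\rho r_1\sin\theta_1\,\psi'(\rho r_1\cos\theta_1)\ge c\rho^4m^{-4}.$$

For $a=a_j$ or $a=a_j^*$, we have $\langle a(\theta),U_su\rangle=\langle a(\theta-3^{j-1}s),u\rangle$. The Taylor terms of $\psi$ of degree below $q$ give trigonometric polynomials of degree below $4q$, so their averages do not depend on $s$. The Taylor coefficients of $\psi'$ are absolutely summable, and $\|a\|\le2\rho$ and $\|da/d\theta\|\le4\rho$. Hence all remaining terms together contribute $\mathcal O(m^33^m(2\rho)^q)$.

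For large $m$, this is negligible compared with $\rho^4m^{-4}$ under either of the choices
$$q=6,\ \ \rho\le2^{-m}\qquad\text{or}\qquad q=m,\ \ \rho=m^{-3}.$$
In both cases, $\|\nabla_\perp h\|\ge c\rho^4m^{-7}3^{-m}$ on $\Omega$. Lemma 9 gives
$$g_t\ge c\,\rho^8m^{-14}9^{-m}\qquad\text{for all }t\le c\,9^m/(m\rho^4).\tag{8}$$

*Step 4: parameters.* For (c), take $q=6$ and $m=\lfloor M/48\rfloor$. Choose $\rho$ so that the gap bound in (8) equals $2\varepsilon$. For small $\varepsilon$ this gives $\rho\le2^{-m}$, and the time bound becomes $c\,3^mm^{-8}\varepsilon^{-1/2}$.

For (d), take $q=m$ and $\rho=m^{-3}$. Then (8) reads $g_t\ge c\,m^{-38}9^{-m}$ for $t\le c\,m^{11}9^m$. Choose the largest $m$ for which this gap bound exceeds $\varepsilon$. Then $m=\Theta(\log(1/\varepsilon))$, there are at most $8m^2$ components, and the time bound is at least $c\,\varepsilon^{-1}m^{-27}$. ∎

## 6 DISCUSSION & IMPLICATIONS

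**Discussion.** Lloyd's algorithm has two worst-case regimes on spherical Gaussian mixtures. For fixed $K$ and $M$, the smallest gap is at most $t^{-2}$ up to logarithms. With $M$ components, however, a run can realize the rate $1/t$ up to logarithms at a time exponential in $\sqrt M$. Slopes near $-1$ in short simulations are therefore compatible with the exponent 2.

**Practical Implications.** A natural rule stops when the total, unnormalized SSE drops by less than one unit, which is the scale of a single observation. This corresponds to $\varepsilon=1/n$. The concave FW bound allows $\mathcal O(n)$ iterations. Theorem 8 gives $\tilde{\mathcal O}(\sqrt n)$ from every seeding in cases (i)-(iii), and Theorem 10(b) shows that this is sharp. By (1), the same bounds apply to rules based on the weighted center movement $b_t$.

**Extensions.** The population argument needs only piecewise polynomial approximation of the density. For the uniform law on a cube the model is exact, so $T(\varepsilon)\le C_{K,d}\,\varepsilon^{-1/2}$ with no logarithm.

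**Limitations.** The factor $L$ is too large for numerical use. Exponential dependence on $M$ is necessary, but we do not know whether the dependence on $K$, the logarithms, or the sampling term below $\varepsilon=1/n$ are sharp. The results concern stationarity and do not bound the time to exact termination or the distance to a global optimum. Case (ii) covers ordinary $K$-means on elliptic data. Algorithms that trim points or fit separate covariances have curved cells, to which Lemma 4 does not apply.

## A SUPPLEMENTARY PROOFS

### A.1 Proof of Lemma 4

For distinct centers, the intersection of the $k$-th closed Voronoi cell with $B_j$ is a polytope $\{x:Ux\le v\}$ with at most $K+2d$ rows. The entries of $U$ and $v$ are polynomials in $\mu$ of degree at most 1 and 2, respectively. For a set $I$ of $d$ rows with $\det U_I\ne0$, put $y_I=U_I^{-1}v_I$. This is a vector of polynomials of degree at most $d+1$, divided by $\det U_I$.

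For all $k,j$, place the following polynomials in a family $\mathcal F$:

- the $d\times d$ minors of $U$;
- the $(d+1)\times(d+1)$ minors of $(U\mid v)$;
- for all $I_0,\dots,I_d$, the determinant with columns $(\det U_{I_i})(1,y_{I_i})$.

The size and degrees of $\mathcal F$ are at most $N2^{(K+d)^C}$.

Fix a sign set of $\mathcal F$. The slack of any row at $y_I$ is zero or, up to a fixed sign, a minor of $(U\mid v)$ divided by $\det U_I$. Thus the sign set determines which $y_I$ are vertices and which rows are tight at each vertex. It therefore determines the face lattice and the dimension of each polytope.

Empty and lower-dimensional polytopes contribute nothing to the integrals. For each other polytope, label every vertex by one set $I$ and order the labels. Triangulate recursively, by coning the first vertex over the triangulated facets that do not contain it. This triangulation depends only on the labeled face lattice. The third group of polynomials fixes the orientation of each simplex.

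The integral over a simplex of a polynomial of degree at most $D+1$ is its volume times a polynomial of degree at most $D+1$ in its vertices. Hence all $\tilde p_k$ and $\tilde s_k$ are rational functions of $\mu$ on the sign set. A common denominator is the product of the $(D+2)$-th powers of all the $\det U_I$ that do not vanish there. Numerators and denominator have degree at most $ND2^{(K+d)^C}$.

On this sign set, each condition $\|\tilde p_k\mu_k-\tilde s_k\|^2\le4\gamma^2$ becomes a polynomial inequality after multiplication by the squared denominator. Add these polynomials to $\mathcal F$ for every sign set. By Theorem 2, there are at most $(2N)^{(K+d)^C}$ sign sets. Add also $9R^2-\|\mu_k\|^2$ and $\|\mu_k-\mu_l\|^2$. Then $Z$ is a union of sign sets of the enlarged family, whose size and degrees obey the stated bound. ∎

### A.2 Proof of Lemma 6

In cases (ii)-(iv), we construct a model with error at most $\sqrt{\varepsilon/2}$ and apply Lemma 5. Let $\mathcal T_J(y)=\sum_{i<J}(-y)^i/i!$. Taylor's theorem gives
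$$|e^{-y}-\mathcal T_J(y)|\le(ey/J)^J\le e^{-J}\qquad\text{for }0\le y\le J/e^2.\tag{9}$$
Put $\lambda=C_1d\ell$ with a large absolute constant $C_1$, and $R=2+\lambda\sqrt d$.

*Case (ii).* Let $\varphi_d$ be the standard normal density, let $J=\lceil4d\lambda^2\rceil$, and put
$$\tilde\varphi_d(z)=(2\pi)^{-d/2}\,\mathcal T_J(\|z\|^2/2)\,\mathbb 1_{[-\lambda,\lambda]^d}(z).$$
Use (9) inside the cube. Outside it, use Cauchy-Schwarz and the Gaussian tail bound. This gives
$$\int(1+\|z\|)^2|\varphi_d-\tilde\varphi_d|\,dz\le R^2(2\lambda)^de^{-J}+Cd^{3/2}e^{-\lambda^2/4}\le e^{-\lambda}.$$
Push $\tilde\varphi_d$ forward by $z\mapsto a_j+\Sigma_j^{1/2}z$ and sum with weights $\pi_j$. Since $\|a_j+\Sigma_j^{1/2}z\|\le1+\|z\|$, the result is a model of type $(M,2J,R)$. Its error is at most $16R^2e^{-\lambda}\le\sqrt{\varepsilon/2}$. Both $J$ and $R$ are polynomial in $d\ell$, and $\ell\ge2$, so Lemma 5 gives the stated $L$.

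*Case (i).* If $d\le K+M$, use case (ii). Otherwise, fix a subspace $V$ of dimension $K+M$ containing all the means. Any $K$ centers can be moved into $V$ by an orthogonal map that fixes the means. Such a map preserves $P$, and therefore preserves $\Psi$ and the residual.

For centers in $V$, the assignment depends only on the projection of $x$ onto $V$. Given the mixture label, the orthogonal part of $x$ is independent of that projection and has mean zero. So $p_k$ and $s_k$ agree with those of the projected mixture $P_V$, and $\mathcal S_\gamma(P)\subset\mathcal S_\gamma(P_V)$. Case (ii) in dimension $K+M$ gives the claim.

*Case (iii).* Let $J=\lceil15d\lambda^2/\sigma^2\rceil$, and define on $[-\lambda,\lambda]^d$
$$\tilde\varrho(x)=(2\pi\sigma^2)^{-d/2}\int\mathcal T_J\Big(\frac{\|x-a\|^2}{2\sigma^2}\Big)d\nu(a),$$
with $\tilde\varrho=0$ elsewhere. This is a model of type $(1,2J,R)$. The argument of $\mathcal T_J$ is at most $2d\lambda^2/\sigma^2\le J/e^2$. The error is therefore at most
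$$16R^2\Big((2\lambda/\sigma)^de^{-J}+Cd^{3/2}e^{-(\lambda-1)^2/4}\Big)\le\sqrt{\varepsilon/2}.$$

*Case (iv).* Divide the cube into equal subcubes of side at most $\tau$, and use a Taylor polynomial of degree $r-1$ on each. With $R=2$, the error is $\mathcal O_{P,r}(\tau^r)$. Thus $N=\mathcal O_{P,r}(\varepsilon^{-d/(2r)})$ and $D=r$ suffice. ∎

### A.3 Proof of Lemma 7

Gaussian concentration and a union bound give $\max_i\|x_i\|\le R_n$ with probability at least $1-1/(4n)$.

Let $\mathcal H$ be the class of intersections of at most $K+1$ closed half-spaces. By Sauer's lemma, it cuts at most $(n+1)^{(d+1)(K+1)}$ subsets from $n$ points. Symmetrization, the maximal inequality for finite classes and the bounded-differences inequality require only independence (Boucheron, Lugosi and Massart, 2013). With probability at least $1-1/(2n)$, they give
$$\sup_{S\in\mathcal H}|P_n(S)-P(S)|\le\alpha:=C\sqrt{Kd\log n/n}.$$
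Assume that both events hold.

Let $V$ be a closed Voronoi cell and $u$ a unit vector. Write
$$\langle x,u\rangle=\int_0^\infty\big(\mathbb 1\{\langle x,u\rangle\ge s\}-\mathbb 1\{\langle x,u\rangle\le-s\}\big)ds .$$
Integrating over $V$ and splitting at $s=R_n$ gives
$$\Big|\int_V\langle x,u\rangle\,d(P_n-P)\Big|\le2R_n\alpha+\int_{R_n-1}^\infty2e^{-s^2/2}ds\le3R_n\alpha .$$

A Voronoi assignment differs from $\mathbb 1_V$ only on at most $K-1$ hyperplanes. Each belongs to $\mathcal H$ and has $P$-measure zero, so its $P_n$-measure is at most $\alpha$. Hence the masses differ by at most $K\alpha$, and the first moments by at most $3KR_n\alpha$.

If all centers have norm at most $3R_n$, the residuals then differ by at most $6K^2R_n\alpha$, and the values of $\Psi$ by at most $27K^2R_n^2\alpha$. All four quantities are at most $C\eta_n$. ∎
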